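\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\ts}{\mathsf{timestamp}}
\newcommand{\pr}{\mathsf{price}}
\newcommand{\Q}{\mathsf{Qty}}
\newcommand{\q}{\mathsf{qty}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\buy}{\mathsf{Buy}}
\newcommand{\sell}{\mathsf{Sell}}
\newcommand{\del}{\mathsf{Del}}
\newcommand{\absorb}{\mathsf{Absorb}}
\newcommand{\iter}{\mathsf{Iterated}}
\newcommand{\proc}{\mathsf{Process\_instruction}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Uniqueness Theorem\\ for Continuous Double Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg and Sarswat proved that positive bid-ask spread, price-time priority, and conservation determine every step of a continuous double auction, up to merging transactions between the same two orders. Their theorem covers all lists of buy, sell, and delete instructions in which timestamps increase and an order reuses an id only immediately after its deletion. We give a short, self-contained proof of the full theorem. The original proof shows that the traded volume is maximum and then compares two outputs by an exchange argument. We instead derive a formula for the output directly from the three properties. Their maximum matching lemma follows as a by-product, and the correctness of their algorithm has a similarly brief proof.
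\end{abstract}

\section{Introduction}

Most electronic exchanges match orders by a continuous double auction. A regulator who wants to audit such an exchange can replay the day's instructions through a trusted program and compare the resulting trades with the exchange's log. A mismatch is evidence of a violation only if the rules allow just one outcome.

Garg and Sarswat~\cite{GS22} showed that three rules suffice for this. Their uniqueness theorem, which they formalized in Coq, is the basis of the automated checkers in~\cite{GS22,GS24}. In this work we give a simpler proof of it. We first recall the setting informally.

\subsection{Overview of continuous double auctions}

Traders submit bids (offers to buy) and asks (offers to sell), each with a limit price and a quantity. The exchange holds a collection of \emph{resident} orders and handles one instruction at a time. An instruction either brings a new order or deletes a resident one. In response the exchange produces a possibly empty set of transactions and updates the resident orders, subject to the following rules.

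\begin{itemize}
\item \texttt{Positive bid-ask spread}. No resident bid is able to trade with a resident ask.
\item \texttt{Price-time priority}. An order trades only if every order ahead of it on its side is fully traded. Orders are ranked by price, with ties going to the earlier one.
\item \texttt{Conservation}. Trades respect the limit prices and quantities, and what stays resident is exactly what was neither traded nor deleted.
\end{itemize}

\subsection{Results}

All the theorems of~\cite{GS22} are reproved below from the definitions, under the original hypotheses. These involve two notions. An input to one step is \emph{legal} if the resident orders cannot trade with each other and, once the instruction is taken in, ids and timestamps are distinct. A list of instructions is \emph{structured} if its timestamps increase and a bid or ask reuses an id only immediately after that id is deleted.

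\begin{itemize}
\item Local Uniqueness. On a legal input, suppose that an order of quantity $q$ arrives, and let $c_1,\dots,c_r$ be the resident orders it can trade with, in order of priority. Theorem~\ref{thm:local} shows that the three properties force
\[
\text{quantity traded with } c_1,\dots,c_j \;=\; \min\{q,\ \text{quantity offered by } c_1,\dots,c_j\}
\]
for every $j$. This fixes the output, up to merging transactions between the same two orders.

\item Global Uniqueness. Theorem~\ref{thm:global}, the main theorem, extends this uniqueness to every step of a run on a structured list. The only additional ingredient is that such a run meets only legal inputs.

\item Consequences. On a legal input, the spread and conservation properties alone force maximum volume (Corollary~\ref{cor:max}). The algorithm of~\cite{GS22} satisfies all three properties (Theorem~\ref{thm:alg}).
\end{itemize}

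The contribution is the argument, not the statements. Unlike the proofs in~\cite{GS22}, ours have not been machine-checked.

\subsection{Related work}

The only earlier proof of the uniqueness theorem that we know is the one in~\cite{GS22}. Garg and Sarswat's later paper~\cite{GS24} gives a faster verified implementation and uses the theorem without reproving it. For call auctions, Natarajan, Sarswat, and Singh~\cite{NSS21} and Garg, Raja, Sarswat, and Singh~\cite{GRSS24} prove related uniqueness theorems. In particular, two matchings that respect priority and have equal volume trade the same quantity of each order~\cite[Theorem~5]{GRSS24}.

The allocation described by our formula is well known. It is what traders call walking the book, and it is the priority rule of rationing theory, which Moulin~\cite{Mou00} characterizes by different axioms. Cont, Degond, and Xuan~\cite[Propositions~2.3 and~2.4]{CDX23} characterize order-book clearing axiomatically and express it through cumulative supply and demand. Their model records only the total quantity at each price, so it does not address ids, time priority, or who trades with whom.

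\medskip
\noindent{\bf Comparison with the original proof.}
The proof in~\cite{GS22} has three stages. The first shows by contradiction that the output has at least the volume of every other matching. The second compares two outputs: since their volumes agree, a surplus on one order must be offset by a deficit on another, and either ranking of these two orders violates priority. The third is an induction on five simultaneous assertions. It is supported by three propositions on ids and timestamps and by four extra conclusions of the local theorem.

We replace the first two stages by the single identity above. Its proof looks at one output and needs no optimality statement, exchange argument, or induction. In the third stage we trace each order back to the instruction that created it, which removes the need for the auxiliary assertions. From~\cite{GS22} we keep the model and the plan of passing from one step to a whole run. We also keep two observations: every transaction involves the incoming order, and a positive spread forces one of any two tradable orders to be fully traded.

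\subsection{Organization of the rest of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:properties} recall the definitions. The proof of the main theorem occupies Sections~\ref{sec:local} and~\ref{sec:global}. Section~\ref{sec:alg}, on which that proof does not depend, treats maximum volume and the algorithm. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of~\cite{GS22}, with lighter notation. All sets are finite.

\subsection{Orders}

An {\bf order} $\omega$ consists of natural numbers $\id(\omega)$, $\ts(\omega)$, $\q(\omega)>0$, and $\pr(\omega)$. An {\bf order-domain} is a pair $(B,A)$ of sets of orders, its two \emph{sides}. The members of $B$ are bids and those of $A$ are asks. The domain is {\bf admissible} if no two of its orders share an id or a timestamp. A bid $b$ and an ask $a$ are {\bf tradable} if $\pr(b)\ge\pr(a)$, and a domain containing such a pair is {\bf matchable}.

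For orders $c,c'$ on the same side, $c$ is more {\bf competitive} than $c'$, written $c\succ c'$, if it has a better price (higher for bids, lower for asks), or the same price and a smaller timestamp. This is a strict total order on each side of an admissible domain.

\subsection{Transactions and matchings}

A {\bf transaction} is a triple consisting of a bid id, an ask id, and a positive integer quantity. For a set $M$ of transactions, $\vol(M)$ is the sum of their quantities, and $\Q(M,c)$ is the same sum over the transactions involving the order $c$. We say that $c$ is \emph{traded} if $\Q(M,c)>0$ and \emph{fully traded} if $\Q(M,c)=\q(c)$.

The set $M$ is a {\bf matching} over an admissible domain if each transaction joins a tradable bid and ask of the domain, and $\Q(M,c)\le\q(c)$ for every order $c$ of the domain. The {\bf canonical form} $\mathcal C(M)$ is obtained by merging all transactions with the same bid and the same ask into one, adding their quantities.

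\subsection{Order book and process}

An {\bf instruction} is a pair $\tau=(\Delta,\omega)$, where $\Delta\in\{\buy,\sell,\del\}$ and $\omega$ is an order. An {\bf order book} is a list $\mathcal I=[\tau_1,\dots,\tau_n]$ of instructions $\tau_j=(\Delta_j,\omega_j)$. It is {\bf structured} if
\begin{itemize}
\item[(S1)] $\ts(\omega_1)<\dots<\ts(\omega_n)$, and
\item[(S2)] whenever $\Delta_j\ne\del$ and $\id(\omega_j)=\id(\omega_i)$ for some $i<j$, we have $\Delta_{j-1}=\del$ and $\id(\omega_{j-1})=\id(\omega_j)$.
\end{itemize}

For $\tau=(\Delta,\omega)$, the domain $\absorb(B,A,\tau)$ is $(B\cup\{\omega\},A)$ if $\Delta=\buy$, and $(B,A\cup\{\omega\})$ if $\Delta=\sell$. If $\Delta=\del$, it is $(B,A)$ with all orders of id $\id(\omega)$ removed. The triple $(B,A,\tau)$ is a {\bf legal input} if $(B,A)$ is not matchable and $\absorb(B,A,\tau)$ is admissible.

A {\bf process} is a function $P$ that maps a domain $(B,A)$ of resident orders and an instruction $\tau$ to a triple $(\hat B,\hat A,M)$, consisting of the new resident orders and a set of transactions. Its run on $\mathcal I$ is given by
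\[
B_0=A_0=M_0=\emptyset,\qquad (B_k,A_k,M_k)=P(B_{k-1},A_{k-1},\tau_k)\quad(1\le k\le n).
\]
We put $\iter(P,\mathcal I,k)=(B_k,A_k,M_k)$ for $0\le k\le n$, and $\iter(P,\mathcal I,k)=(\emptyset,\emptyset,\emptyset)$ for $k>n$.

\section{Three natural properties of a process}\label{sec:properties}

A process $P$ has one of the following properties if the stated condition holds for every legal input $(B,A,\tau)$, where $(B',A')=\absorb(B,A,\tau)$ and $(\hat B,\hat A,M)=P(B,A,\tau)$. Nothing is required on other inputs.

\begin{enumerate}
\item \texttt{Positive bid-ask spread}: $(\hat B,\hat A)$ is not matchable.
\item \texttt{Price-time priority}: if $c\succ c'$ lie on the same side of $(B',A')$ and $c'$ is traded in $M$, then $c$ is fully traded in $M$.
\item \texttt{Conservation}: $M$ is a matching over $(B',A')$, and $(\hat B,\hat A)$ is obtained from $(B',A')$ by lowering the quantity of each order $c$ by $\Q(M,c)$ and discarding the orders that reach zero.\footnote{In~\cite{GS22} this operation is written as a multiset difference, with quantities as multiplicities.}
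\end{enumerate}

\section{Local Uniqueness}\label{sec:local}

Fix a legal input $(B,A,\tau)$. If $\tau$ is $(\buy,\omega)$ or $(\sell,\omega)$, let
\[
c_1\succ c_2\succ\dots\succ c_r
\]
be the resident orders on the opposite side that are tradable with $\omega$. Put $q=\q(\omega)$ and $Q_j=\q(c_1)+\dots+\q(c_j)$. If $\tau$ is a deletion, put $r=0$.

Since $(B,A)$ is not matchable, the only tradable pairs in $(B',A')=\absorb(B,A,\tau)$ are the $r$ pairs $\{\omega,c_j\}$. So in a matching $M$ over $(B',A')$, the total quantity traded between $\omega$ and $c_j$ is $x_j:=\Q(M,c_j)$, and there are no other trades. In particular, $M$ is empty if $r=0$.

\begin{theorem}[Local uniqueness]\label{thm:local}
Let $P$ be a process with the three properties, let $(B,A,\tau)$ be a legal input, and let $P(B,A,\tau)=(\hat B,\hat A,M)$. Then
\begin{equation}\label{eq:main}
x_1+\dots+x_j=\min\{q,Q_j\}\qquad(1\le j\le r).
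\end{equation}
Consequently, $(\hat B,\hat A,\mathcal C(M))$ is the same for all such processes $P$.
\end{theorem}

\begin{proof}
As $M$ is a matching, $x_1+\dots+x_j$ is at most $q$ and at most $Q_j$. If it equals $Q_j$, we are done. Otherwise some $c_i$ with $i\le j$ is not fully traded, and by conservation it stays resident. By positive bid-ask spread, $\omega$ does not stay resident, so $x_1+\dots+x_r=q$. By price-time priority, none of $c_{i+1},\dots,c_r$ is traded. Hence $x_1+\dots+x_j=q$, which proves~\eqref{eq:main}.

Successive differences of~\eqref{eq:main} express every $x_j$ in terms of the input. The $x_j$ determine $\mathcal C(M)$ and the traded quantity of every order, and hence, by conservation, $\hat B$ and $\hat A$.
\end{proof}

For example, if $q=7$ and $c_1,\dots,c_4$ have quantities $3,2,5,4$, then the right sides of~\eqref{eq:main} are $3,5,7,7$, and the traded quantities are $3,2,2,0$.

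\section{Global Uniqueness}\label{sec:global}

To apply Theorem~\ref{thm:local} along a run, we only have to check that the inputs are legal.

\begin{lemma}\label{lem:legal}
If $P$ satisfies positive bid-ask spread and conservation, then every input $(B_{k-1},A_{k-1},\tau_k)$ in its run on a structured order book is legal.
\end{lemma}

\begin{proof}
By induction, assume that the inputs before step $k$ were legal, so that both conditions held at those steps. Then $(B_{k-1},A_{k-1})$ is not matchable: it is empty if $k=1$, and has positive spread otherwise. It remains to show that $\absorb(B_{k-1},A_{k-1},\tau_k)$ is admissible.

Each $\buy$ or $\sell$ instruction adds one order, and by conservation the earlier steps have otherwise only lowered quantities and removed orders. So any two orders of this domain are what remains of $\omega_i$ and $\omega_j$, for two $\buy$ or $\sell$ instructions with $i<j\le k$. Their timestamps differ by (S1). If their ids were equal, then by (S2) the instruction $\tau_{j-1}$ would delete that id. As $\tau_i$ is not a deletion, we would have $i<j-1$, so nothing of $\omega_i$ would remain after step $j-1$, a contradiction.
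\end{proof}

We can now prove the main theorem, which is Theorem~2 of~\cite{GS22}.

\begin{theorem}[Global uniqueness]\label{thm:global}
Let $P$ and $P^*$ be processes with the three properties, $\mathcal I$ a structured order book, and $k$ a natural number. If $\iter(P,\mathcal I,k)=(B_k,A_k,M_k)$ and $\iter(P^*,\mathcal I,k)=(B^*_k,A^*_k,M^*_k)$, then
\[
(B_k,A_k,\mathcal C(M_k))=(B^*_k,A^*_k,\mathcal C(M^*_k)).
\]
\end{theorem}

\begin{proof}
If $k=0$ or $k$ exceeds the length of $\mathcal I$, both sides are $(\emptyset,\emptyset,\emptyset)$. Otherwise, by induction on $k$, the two processes receive the same input at step $k$. This input is legal by Lemma~\ref{lem:legal}, so Theorem~\ref{thm:local} applies.
\end{proof}

\section{Maximum matching and the algorithm}\label{sec:alg}

We now recover the remaining results of~\cite{GS22}, using the notation of Section~\ref{sec:local}. The local theorem of~\cite{GS22} lists four further conclusions. One is positive bid-ask spread itself. The others say that $(\hat B,\hat A)$ is admissible, contains no new id or timestamp, and omits an id that has just been deleted. These hold for $(B',A')$, and hence for $(\hat B,\hat A)$ by conservation.

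The maximum matching lemma~\cite[Lemma~1]{GS22}, from which the original proof starts, is the case $j=r$ of our formula.

\begin{corollary}[Maximum matching]\label{cor:max}
If $P$ satisfies positive bid-ask spread and conservation, then on every legal input $(B,A,\tau)$ it outputs a matching of maximum volume over $\absorb(B,A,\tau)$.
\end{corollary}

\begin{proof}
If $r=0$, every matching is empty. Otherwise every matching has volume $x_1+\dots+x_r\le\min\{q,Q_r\}$. The output attains this bound by~\eqref{eq:main} with $j=r$, a case whose proof does not need price-time priority.
\end{proof}

Algorithm~\ref{alg} is the algorithm of~\cite{GS22}, with its recursion written as a loop and its three comparisons of quantities written as one minimum.

\begin{algorithm}[H]
\caption{$\proc(B,A,\tau)$, where $\tau=(\Delta,\omega)$}\label{alg}
\begin{algorithmic}[1]
\If{$\Delta=\del$} \Return the two sides of $\absorb(B,A,\tau)$ and the empty matching
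\EndIf
\State $M\gets\emptyset$
\While{$\q(\omega)>0$ and the opposite side has a most competitive order $c$, tradable with $\omega$}
  \State add to $M$ a transaction of quantity $x=\min\{\q(\omega),\q(c)\}$ between $\omega$ and $c$
  \State lower $\q(\omega)$ and $\q(c)$ by $x$, and remove $c$ if its quantity is now zero
\EndWhile
\If{$\q(\omega)>0$} add $\omega$ to its own side
\EndIf
\State \Return $(B,A,M)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{GS22}}]\label{thm:alg}
$\proc$ has the three properties.
\end{theorem}

\begin{proof}
Fix a legal input. For a deletion, $(B',A')$ is not matchable and is returned with no trades, so all three conditions hold. Suppose instead that an order $\omega$ arrives. Conservation holds because each transaction joins tradable orders and its quantity is subtracted from both, never taking either below zero.

Tradability with $\omega$ is a threshold on price, so $c_1,\dots,c_r$ are the $r$ most competitive orders on their side. Each round exhausts $\omega$ or $c$, so the loop takes $c_1,c_2,\dots$ in turn until $\omega$ is exhausted or the list ends. Therefore, if some $c_i$ is not fully traded, then $\omega$ is fully traded and $c_{i+1},\dots,c_r$ are not traded. The first fact gives positive bid-ask spread, as the pairs $\{\omega,c_i\}$ are the only tradable ones. The second gives price-time priority on the side opposite to $\omega$.

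On its own side, only $\omega$ can be traded. If it is, then no order there is more competitive, since such an order would be tradable with $c_1$ although $(B,A)$ is not matchable. So priority holds on this side too.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The uniqueness theorem for continuous double auctions comes down to identity~\eqref{eq:main} and the fact that structured order books produce legal inputs. The proofs of Theorems~\ref{thm:local} and~\ref{thm:global} use only that $\succ$ is a strict total order on each side. They therefore give uniqueness, though not necessarily existence, for any other priority rule of that kind. It would be interesting to see how much this argument shortens the Coq development, and whether a similar formula can handle iceberg orders, for which Garg and Sarswat ask for a specification.

\end{document}
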